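# Limits of Sublinear Time Low Rank Approximation for Structured Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many matrix-vector products are needed for $(1+\epsilon)$-approximate rank-$k$ approximation of a large $n\times n$ matrix in the Schatten-$p$ norm, when the algorithm may also read $\mathrm{poly}(k\log n/\epsilon)$ rows and columns. Shi and Woodruff showed that with this access, $\mathrm{poly}(\log n)$ products suffice for the Frobenius norm. We show that their result extends to $p\le 2$ and no further, and that there is a second threshold at $p=4$. For $2<p\le4$ the answer is $\Theta(k)$, independent of $\epsilon$. For fixed $p>4$ it is $\tilde\Theta(k/\epsilon^{1/3})$, and for the spectral norm it is $\tilde\Theta(k/\sqrt\epsilon)$, the same as with no row access at all. The lower bound for $p>4$ is our main result. It holds even if polynomially many adaptively chosen rows and columns, and oblivious sketches of polynomial size, are provided for free.

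## 1 Introduction

Structured matrices typically support two cheap operations: multiplication by a vector, and reading a row or column. Krylov methods use the first, and sampling methods use the second. Shi and Woodruff [SW19] combined them by using a few products to decide which rows or columns to read.

A central example is low rank approximation. Given $A\in\mathbb R^{n\times n}$, one wants $Z\in\mathbb R^{n\times k}$ with orthonormal columns such that
$$\|A-ZZ^TA\|_p\le(1+\epsilon)\|A-A_k\|_p. \tag{1}$$
Here $A_k$ is the truncated SVD, and $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values. We write $\|\cdot\|_F$ for $p=2$ and $\|\cdot\|$ for $p=\infty$. A *product* is an exact evaluation of $Av$ or $A^Tv$ for an adaptively chosen $v$, and $T(A)$ is its cost. Building on [CMM17], Shi and Woodruff solve (1) for $p=2$ with $\mathrm{poly}(\log n)$ products and $\mathrm{poly}(k\log n/\epsilon)$ columns. The coefficient of $T(A)$ in their running time thus depends on neither $k$ nor $\epsilon$.

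With products alone the situation is different. Put
$$\Phi=\min\{p^{1/6}\epsilon^{-1/3},\ \epsilon^{-1/2}\}.$$
Krylov methods use $\tilde O(k\Phi)$ products [MM15, BCW22], where $\tilde O$ hides powers of $\log(n/\epsilon)$. Following rank-one lower bounds in [BCW22, BN23], Zhang et al. [ZWZ+26] proved that $\Omega(\min\{n,k\Phi\})$ products are necessary. Their hard matrices have only $O(k\Phi)$ nonzero rows and columns, so an algorithm with row access can read them in full.

This leaves the following question: *for which norms does access to rows and columns reduce the number of products, and by how much?*

**Our Contributions.** Allow $\mathrm{poly}(k\log n/\epsilon)$ rows and columns. Let $k$ and $1/\epsilon$ exceed absolute constants, and let $n$ exceed a sufficiently large power of $k/\epsilon$, depending on $p$ and on the polynomial. There are three regimes.

- *Above $p=4$:* $\Omega(k\Phi)$ products are necessary, so Krylov methods remain optimal up to logarithms (Theorem 5). This holds even with $n^{(1-4/p)/3}/\mathrm{poly}(k\log n/\epsilon)$ rows and columns.
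- *Between the thresholds, $2<p\le4$:* $14k+18$ products and $\mathrm{poly}(k/\epsilon)$ rows suffice (Theorem 8). For every $p>2$, an algorithm making fewer than $k$ products must read $\Omega(n^{2-2/p}/k^2)$ entries, even for $\epsilon=1$ (Theorem 2).
- *Up to $p=2$:* the polylogarithmic bound of [SW19] carries over (Lemma 7). Its price for $p=2$ is unavoidable: with at most $k/2$ products, $\Omega(nk/\epsilon)$ entries must be read (Theorem 2). With $7k+9$ products, $O(k^2/\epsilon^4)$ entries suffice (Theorem 6).

These are oracle lower bounds. They apply to algorithms that, like those of [SW19], treat the multiplication routine as a black box. Theorem 2 allows arbitrary entry queries. Theorem 5 allows whole rows and columns; we have not proved it for the same number of entries scattered over the matrix.

**Applications.** Oblivious sketches can be applied quickly to Vandermonde matrices [ASW13], and [SW19] turned to sampling because no such method was available for general structured matrices. Theorem 5 shows that for $p>4$, small sketches would not help even if they were free.

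To cover both kinds of access, we let the algorithm fix a *dictionary* of $N$ vectors, possibly at random, before seeing $A$. A *probe* is a multiplication of $A$ or $A^T$ by a dictionary vector. Probes may be chosen adaptively and interleaved with products, and they are counted separately. Coordinate vectors give rows and columns, and the rows of a sketching matrix give a sketch.

The theorem therefore also bears on the search for input-sparsity time spectral approximation [Woo14]. No black-box combination of sketches $SA$ and $AS^T$ with $\mathrm{poly}(k/\epsilon)$ rows in $S$, as many sampled rows and columns, and $o(k/\sqrt\epsilon)$ products can solve that problem.

**Our Techniques.** We hide a small *core* matrix $B$ inside
$$A=\delta XBY^T+G,$$
where $X,Y,G$ are Gaussian. Planting in Gaussian noise is standard in sketching lower bounds, see, e.g., [LW16]. The noise is negligible in the Schatten-$p$ norm once $\delta\approx n^{1/p-1/2}$. The inner product of two rows of $A$ then contains signal of order $\delta^2n=n^{2/p}$ and noise of order $\sqrt n$. This is the source of the threshold at $p=4$.

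The difficulty is that products remove noise and can be applied to combinations of the rows already read. We therefore condition on the whole transcript and write down the posterior of $B$ exactly. After $q$ products, we find $O(q+k)$ directions of the core such that, once $B$ is revealed on them, the likelihood is almost constant in the rest of $B$.

For the core we use the shifted singular Wishart matrix of [ZWZ+26], which builds on [BHSW20, BCW22]. The idea that small eigenvalues persist in the complement of the output is also from [ZWZ+26]. We reprove what we need of it, since our posterior is not Gaussian. The new step is Lemma 4.

For the upper bound we apply the two-sided sampling of Frieze, Kannan and Vempala [FKV04] to a residual, as in [DRVW06], and run the resulting algorithm on $AA^T$.

## 2 Lower Bounds Based on Planted Matrices

A *Gaussian matrix* has independent $N(0,1)$ entries. Our inputs are random, so we may fix the algorithm's coins and its dictionary. We use three known estimates.

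- **(F1)** [DS01] For $a\ge b$, the singular values of an $a\times b$ Gaussian matrix lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$.
- **(F2)** [HMT11, Proposition 10.4] For $4\le\ell<m$, the least singular value of an $(m-\ell)\times m$ Gaussian matrix is at least $(\ell+1)/(2e\sqrt m)$ with probability at least $1-2^{-\ell-1}$.
- **(F3)** [Wei17] There are constants $C_0\ge1$ and $c_0>0$ such that the $j$-th smallest singular value of an $a\times a$ Gaussian matrix is at most $C_0j/\sqrt a$ with probability at least $1-e^{-c_0j}$.

Every query is a list of linear measurements $\langle M,A\rangle$. The following standard lemma handles adaptivity.

**Lemma 1.** *Let $A=S(\theta)+G$, where $G$ is Gaussian and independent of $\theta$. Let $\Pi$ project onto the span of the measurements made by a deterministic adaptive algorithm. Given the transcript, $\theta$ has density proportional to $\exp(-\frac12\|\Pi(A-S(\theta))\|_F^2)$ with respect to its prior. Given also $\theta$, the matrix $(I-\Pi)G$ is standard Gaussian on the kernel of $\Pi$.*

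*Proof.* By Gram–Schmidt, assume the measurements $M_1,M_2,\dots$ are orthonormal. Inductively, given $\theta$ and the first $i-1$ answers, $M_i$ is fixed and the part of $G$ orthogonal to $M_1,\dots,M_{i-1}$ is standard Gaussian. So the next answer is $N(\langle M_i,S(\theta)\rangle,1)$ and is independent of the part of $G$ that remains. Multiply these densities and apply Bayes' rule. ∎

**Fewer than $k$ Products.** Fix $Y\in\{0,1\}^{n\times k}$ with a single $1$ in each row and at least $n/(2k)$ ones in each column. Let $A=\delta XY^T+G$, with $X\in\mathbb R^{n\times k}$ and $G$ independent and Gaussian. Suppose the algorithm makes $q<k$ products and reads $E$ entries. Put $D=n(k-q)$, and assume
$$\delta^2(E+nk)\le D/4,\qquad k^2\le D/4. \tag{2}$$
Let $L$ be the linear map $X\mapsto\delta XY^T$. By Lemma 1, the posterior of $X$ is Gaussian with covariance $(I+L^*\Pi L)^{-1}$.

Write $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ projects onto the measurements coming from entries and from products with $A^T$. Then $\Pi_2$ has rank at most $nq$. Each measurement defining $\Pi_1$ is supported on one column. Hence the range of $\Pi_1$ has an orthonormal basis of at most $E+nk$ matrices $ue_j^T$. For each of these, $\|L^*(ue_j^T)\|_F=\delta$, so $\operatorname{tr}(L^*\Pi_1L)\le D/4$.

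It follows that at most $nq+D/4$ eigenvalues of $L^*\Pi L$ exceed $1$. The posterior covariance therefore has at least $3D/4$ eigenvalues that are at least $1/2$. The projection $X\mapsto(I-ZZ^T)X$ has corank $k^2$, so by interlacing, the covariance of $(I-ZZ^T)X$ has at least $D/2$ such eigenvalues. Whatever the posterior mean, $\|(I-ZZ^T)X\|_F^2$ stochastically dominates $\frac12\chi^2_{\lceil D/2\rceil}$. For large $n$ it is at least $D/8$ with probability $0.99$. Thus with probability $0.98$,
$$\|(I-ZZ^T)\delta XY^T\|_F^2\ge\frac{\delta^2n^2(k-q)}{16k},\qquad \|G\|\le3\sqrt n. \tag{3}$$
This gives our first lower bound.

**Theorem 2.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for any algorithm achieving (1) with probability at least $1/10$ on every input.*

*(a) If $p=2$, $k/n\le\epsilon\le\epsilon_0$, and it makes at most $k/2$ products, then it must read at least $cnk/\epsilon$ entries.*

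*(b) If $2<p\le\infty$, $\epsilon\le1$, $n^{1-2/p}\ge Ck^3$, and it makes fewer than $k$ products, then it must read at least $cn^{2-2/p}/k^2$ entries.*

*Proof.* With the values of $\delta$ below, an algorithm reading fewer entries satisfies (2). We check that (3) contradicts (1).

(a) Take $\delta=60\sqrt\epsilon$, and let $P$ project onto the column span of $Y$. Then $\|A-A_k\|_F^2\le\beta:=\|G(I-P)\|_F^2\le9n^2$. Splitting the residual along $P$ and $I-P$ gives
$$\|(I-ZZ^T)A\|_F^2\ge(\delta n/6-3\sqrt{nk})^2+\beta-9nk\ge\beta+40\epsilon n^2>(1+\epsilon)^2\beta.$$

(b) Take $\delta=40kn^{1/p-1/2}$. The first matrix in (3) has rank at most $k$, so its spectral norm is at least $\delta n/(4k)$. The residual therefore has norm at least $7n^{1/2+1/p}$. On the other hand, $\|A-A_k\|_p\le\|G\|_p\le3n^{1/2+1/p}$. ∎

**The Hard Instance for $p>4$.** Now allow $s\ge1$ probes from a dictionary of size $N\ge2$. Assume $k\ge k_0$, $\epsilon\le\epsilon_0$, and
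$$n^{1-4/p}\ge C(k/\epsilon)^7(s\log N)^3. \tag{4}$$
Set $\alpha=1/(48C_0)$, define $c_1$ by $(120c_1)^{-2}=7/\alpha$, and let $m=\lfloor c_1k\Phi\rfloor$. We take $k_0$ large, and $\epsilon_0\le1/100$ small enough that $m\ge100k$.

Draw independent Gaussian matrices $H\in\mathbb R^{(m-k)\times m}$, $X,Y\in\mathbb R^{n\times m}$ and $G\in\mathbb R^{n\times n}$, and put
$$B=I-\frac{H^TH}{100m},\qquad \delta=\frac{3n^{1/p-1/2}}{\epsilon},\qquad A=\delta XBY^T+G.$$
For a large absolute constant $C_1$, define
$$\Lambda=C_1\sqrt{m+s\log N},\qquad \eta=\delta^2\Lambda^2,\qquad \rho=m\eta\Lambda\sqrt n.$$
Since $m\le k/\sqrt\epsilon$, we have $\rho^2=O(k^5\epsilon^{-13/2}(s\log N)^3/n^{1-4/p})$. Choosing $C$ in (4) last, we can make $\rho$ smaller than any given constant. In particular,
$$\eta\sqrt n\le1,\qquad \Lambda\le\epsilon\sqrt n,\qquad \delta\sqrt n\ge3,\qquad m+s\le\Lambda^2. \tag{5}$$

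Let $\mathcal G$ be the event that all of the following hold.

- **(G1)** $\|H\|\le3\sqrt m$, and for $1\le i\le m-k$, the $i$-th smallest singular value of $H$ is at least $(k+i)/(6\sqrt m)$. In particular, $0.9I\preceq B\preceq I$.
- **(G2)** $\|G\|\le3\sqrt n$, and the singular values of $X$ and $Y$ lie in $(1\pm\epsilon)\sqrt n$.
- **(G3)** Whenever $U_1$ and $V_1$ are orthonormal bases for spans of at most $s$ dictionary vectors,
$$\|U_1^TX\|,\ \|V_1^TY\|,\ \|U_1^TGV_1\|\le\Lambda,$$
$$\|U_1^TAA^TU_1-nI\|,\ \|V_1^TA^TAV_1-nI\|\le7\Lambda\sqrt n.$$

We claim $\Pr[\mathcal G]\ge0.99$. For the lower bounds in (G1), delete $i-1$ rows of $H$, apply (F2) and interlacing, and sum the failure probabilities $2^{-k-i}$. The bound on $\|H\|$, (G2), and the first line of (G3) follow from (F1), with a union bound over at most $(N+1)^{2s}$ pairs of spans.

For the second line, condition on $X$ and $H$. The columns of $U_1^TA$ are then independent $N(0,S)$ vectors, where $S=I+\delta^2U_1^TXB^2X^TU_1$. By (F1) and the same union bound, $S^{-1/2}U_1^TA$ has singular values in $\sqrt n\pm\Lambda$. Since $\|S-I\|\le\eta$, the deviation in (G3) is at most $3(1+\eta)\Lambda\sqrt n+\eta n\le7\Lambda\sqrt n$. The argument for $V_1$ is symmetric.

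**Passing to the Core.** Given the output $Z$, let $P$ be a rank-$k$ orthogonal projection on $\mathbb R^m$ whose range contains the columns of $X^TZ$. We choose $P$ as a function of $X^TZ$. Put $j=\lceil\alpha k\rceil\le2\alpha k$.

**Lemma 3.** *Suppose $\mathcal G$ holds, and $\ker P$ contains a $j$-dimensional subspace on which $\|Hx\|\le\frac{k}{12\sqrt m}\|x\|$. Then $Z$ violates (1).*

*Proof.* Let $b=\|B-B_k\|_p$. By (G1) and (G2),
$$b\ge0.9,\qquad \|B\|_p\le2b,\qquad \|G\|_p\le\epsilon\delta n\le2\epsilon\delta nb.$$
Comparing $A$ with $\delta XB_kY^T$ gives $\|A-A_k\|_p\le(1+5\epsilon)\delta nb$. Next, $(I-P)X^T(I-ZZ^T)=(I-P)X^T$ and $\|X^TX-nI\|\le3\epsilon n$. Hence
$$\|(I-ZZ^T)XBY^T\|_p\ge\frac{\sigma_{\min}(Y)}{\|X\|}\|(I-P)X^TXB\|_p\ge\frac{1-\epsilon}{1+\epsilon}\,n\big(\|(I-P)B\|_p-6\epsilon b\big).$$
With the triangle inequality, these bounds show that (1) implies
$$\|(I-P)B\|_p\le(1+20\epsilon)b. \tag{6}$$

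We show that (6) fails. Let $\beta_i$ and $\mu_i$ be the singular values of $B$ and $(I-P)B$ in decreasing order, and put $g=(k/(120m))^2$. Interlacing gives $\mu_i\ge\beta_{k+i}$. The hypothesis gives $\mu_i\ge1-g$ for $i\le j$. By (G1),
$$\beta_{k+i}\le1-4g(1+i/k)^2\le(1-g)\exp(-3g-4gi^2/k^2).$$
For finite $p$, put $x=gp$. Comparing a sum with an integral gives $b^p\le(1-g)^pe^{-3x}k/\sqrt x$. The first $j$ indices give $\sum_i\mu_i^p-b^p\ge j(1-g)^p(1-e^{-3x})$. Therefore
$$\frac{\|(I-P)B\|_p^p}{b^p}\ge1+\alpha\sqrt x\,(e^{3x}-1)\ge\exp\big(3\alpha x\min\{1,\sqrt x\}\big),$$
where we used $1+a(e^y-1)\ge e^{ay}$ for $0\le a\le1$. Thus
$$\log\frac{\|(I-P)B\|_p}{b}\ge3\alpha\min\{g,\ g^{3/2}\sqrt p\}.$$
This also holds for $p=\infty$, since $\mu_1/\beta_{k+1}\ge e^{3g}$. Finally, $g\ge(7/\alpha)\Phi^{-2}$, so the right side is at least $21\epsilon$, contradicting (6). ∎

**The Posterior of the Core.** Suppose the algorithm makes $q\le m/100$ products. Append the $k$ products $A^TZ$ to its transcript.

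Let $U_1$ be an orthonormal basis for the vectors used in probes of $A^T$. Extend it to an orthonormal basis $U=[U_1,U_2]$ for all vectors multiplied by $A^T$. Define $V=[V_1,V_2]$ in the same way for $A$. Then $U_2$ and $V_2$ have at most $q+k$ columns each. Let $U_\perp,V_\perp$ be orthonormal bases for the complements, and write
$$X_i=U_i^TX,\qquad Y_i=V_i^TY,\qquad A_{il}=U_i^TAV_l.$$

The observed part of $A$ consists of three orthogonal blocks: $U^TAV$, $U^TAV_\perp$ and $U_\perp^TAV$. Let $\mathcal F_0$ consist of the transcript, $U^TX$ and $V^TY$. Note that $\mathcal F_0$ determines $P$.

Apply Lemma 1 with $\theta=(H,X,Y)$, and integrate out $U_\perp^TX$ and $V_\perp^TY$. Given $\mathcal F_0$, the density of $H$ with respect to its Gaussian prior is proportional to $\mathcal L(B)=\mathcal L_0(B)\mathcal L_1(B)\mathcal L_2(B)$, where:

- $\mathcal L_0(B)=\exp(-\frac12\|U^TAV-\delta U^TXBY^TV\|_F^2)$;
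- $\mathcal L_1(B)$ is the density, evaluated at $R=U^TAV_\perp$, of a matrix with independent $N(0,\Sigma)$ columns, where $\Sigma=I+\delta^2U^TXB^2X^TU$;
- $\mathcal L_2(B)$ is defined like $\mathcal L_1(B)$, with $(A,X,U,V)$ replaced by $(A^T,Y,V,U)$.

In these formulas the data in $\mathcal F_0$ are held fixed as $B$ varies.

**Exposing Part of the Core.** To *expose* $w\in\mathbb R^m$ means to reveal $Hw$ and then $H^T(Hw)$, which determines $Bw$. First expose the columns of $X_2^T$ and $Y_2^T$, and then their images under $B$. This determines the six matrices
$$X_2^T,\quad X_1^TX_1B^2X_2^T,\quad X_1^TA_{12},\qquad Y_2^T,\quad Y_1^TY_1B^2Y_2^T,\quad Y_1^TA_{21}^T. \tag{7}$$
Let $K_0$ be the span of their columns. Expose $K_0$, and then $BK_0$. The exposed space is $K=K_0+BK_0$, and
$$\dim K\le12(q+k)\le m/4.$$
This bound does not depend on the number of probes.

Let $\mathcal F$ consist of $\mathcal F_0$ and everything exposed. Let $Q_1$ and $Q_2$ be orthonormal bases for $(HK)^\perp\subseteq\mathbb R^{m-k}$ and $K^\perp\subseteq\mathbb R^m$. Then
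$$H=H_0+Q_1\tilde HQ_2^T,\qquad \tilde H=Q_1^THQ_2,$$
where $\mathcal F$ determines $H_0,Q_1,Q_2$.

For fixed $\mathcal F_0$, the exposure is a deterministic adaptive sequence of linear measurements of $H$. If $H$ had its prior law, Lemma 1 would leave $\tilde H$ Gaussian. Reweighting by $\mathcal L$ commutes with this conditioning. So given $\mathcal F$, the block $\tilde H$ has density proportional to $\mathcal L(B)$ with respect to the standard Gaussian measure $\gamma$. We now show that this density is nearly constant.

**Lemma 4.** *Suppose $\mathcal G$ holds. Replace $\tilde H$ by any $\tilde H'$ with $\|\tilde H'\|\le3\sqrt m$, and let $B'$ be the resulting core. Then $|\log\mathcal L(B')-\log\mathcal L(B)|=O(\rho)$, with an absolute implied constant.*

*Proof.* The new matrix $H'$ has norm at most $9\sqrt m$, so $0\preceq B'\preceq I$. Hence $D=B'-B$ and $E=B'^2-B^2$ are symmetric and have norm at most $1$. The two cores agree on $K=K_0+BK_0$, so
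$$DK_0=0,\qquad EK_0=0. \tag{8}$$

*The factor $\mathcal L_0$.* By (7) and (8), the only nonzero block of $U^TXDY^TV$ is $X_1DY_1^T$, which has rank at most $m$. The change in $\log\mathcal L_0$ is
$$\delta\langle U_1^TGV_1,X_1DY_1^T\rangle-\tfrac12\delta^2\|X_1DY_1^T\|_F^2.$$
By (G3) and (5), its absolute value is at most $m\delta\Lambda^3+m\delta^2\Lambda^4\le2\rho$.

*The factor $\mathcal L_1$.* Partition $\Sigma$ and the rows of $R$ according to $[U_1,U_2]$. Let $n_1$ be the number of columns of $R$, so $0\le n-n_1\le\Lambda^2$. Since $EX_2^T=0$, only the block $\Sigma_{11}$ changes. It changes by
$$\Delta=\delta^2X_1EX_1^T,\qquad\text{where }\|\Delta\|_1\le m\eta.$$
Define
$$J=\Sigma_{12}\Sigma_{22}^{-1},\qquad \Gamma=\Sigma_{11}-J\Sigma_{21},\qquad R_0=R_1-JR_2.$$
The density of $R$ is the marginal density of $R_2$ times the density of $R_0$, whose columns are $N(0,\Gamma)$. Passing to $B'$ leaves the marginal, $J$ and $R_0$ unchanged, and replaces $\Gamma$ by $\Gamma+\Delta$.

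We have $I\preceq\Gamma\preceq\Sigma_{11}\preceq(1+\eta)I$, and likewise for $B'$. Thus $\Gamma_t=\Gamma+t\Delta$ lies between $I$ and $(1+\eta)I$ for $0\le t\le1$. The change in $\log\mathcal L_1$ is
$$\frac12\int_0^1\operatorname{tr}\Big(\Delta\big(\Gamma_t^{-1}R_0R_0^T\Gamma_t^{-1}-n_1\Gamma_t^{-1}\big)\Big)\,dt. \tag{9}$$

To bound $R_0$, put $M=\delta X_2B$. Then $J=\delta X_1BM^T(I+MM^T)^{-1}$, so $\|J\|\le\delta\Lambda$, however large $X_2$ is. Also $\|R_1\|\le3\sqrt n$ by (G3), and $\|R_2\|\le\|A\|\le5\delta n$ by (G2). By (5), $\|R_0\|\le8\sqrt n$.

Replacing $\Gamma_t^{-1}$ by $I$ in (9) therefore causes an error of $O(m\eta^2n)=O(\rho)$. It remains to bound $\operatorname{tr}(\Delta(R_0R_0^T-n_1I))$.

The second and third matrices in (7) were chosen for this step. By (8),
$$\Delta J=\delta^4X_1E\,(X_1^TX_1B^2X_2^T)\,\Sigma_{22}^{-1}=0,\qquad \Delta A_{12}=\delta^2X_1E\,(X_1^TA_{12})=0.$$
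The first identity lets us replace $R_0$ by $R_1$ in the trace. The second removes the last term of
$$R_1R_1^T=U_1^TAA^TU_1-A_{11}A_{11}^T-A_{12}A_{12}^T.$$
Finally, $\|A_{11}\|\le\Lambda+\delta\Lambda^2\le2\Lambda$. By (G3),
$$\big|\operatorname{tr}(\Delta(R_0R_0^T-n_1I))\big|\le m\eta\,(7\Lambda\sqrt n+4\Lambda^2+\Lambda^2)\le12\rho.$$

The factor $\mathcal L_2$ is handled in the same way, using the last three matrices in (7). ∎

Combining the two lemmas gives the main result.

**Theorem 5.** *There are absolute constants $c,C,k_0,\epsilon_0>0$ such that the following holds. Let $4<p\le\infty$, $k\ge k_0$, $0<\epsilon\le\epsilon_0$, $s\ge1$ and $N\ge2$, and suppose*
$$n^{1-4/p}\ge C(k/\epsilon)^7(s\log N)^3.$$
*Any algorithm that uses at most $s$ probes from a dictionary of size $N$, and achieves (1) with probability at least $1/10$ on every input, needs at least*
$$c\,k\min\{p^{1/6}\epsilon^{-1/3},\ \epsilon^{-1/2}\}$$
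*products.*

*Proof.* Suppose it makes $q\le m/100$ products. The block $\tilde H$ has $a=m-k-\dim(HK)\ge m/2$ rows. Choose $W\in\mathbb R^{m\times a}$, as a function of $\mathcal F$, with orthonormal columns lying in $\ker P$ and orthogonal to $H^THK$. This is possible because these conditions impose at most $k+\dim(HK)$ constraints.

The columns of $HW$ are orthogonal to $HK$, and $Q_1^TH$ vanishes on $K$. Hence
$$HW=Q_1\tilde HQ_2^TW.$$
Under $\gamma$, the $a\times a$ matrix $\tilde HQ_2^TW$ has i.i.d. centered Gaussian rows with covariance at most $I$. It is therefore distributed as a square Gaussian matrix times a contraction.

Let $\mathcal S$ be the set of $\tilde H$ for which the $j$-th smallest singular value of this matrix exceeds $k/(12\sqrt m)$. Since $C_0j/\sqrt a\le4C_0\alpha k/\sqrt m=k/(12\sqrt m)$, fact (F3) gives $\gamma(\mathcal S)\le e^{-c_0j}\le0.01$. By Lemma 3, success on $\mathcal G$ requires $\tilde H\in\mathcal S$.

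Let $\mathcal B=\{\tilde H:\|\tilde H\|\le3\sqrt m\}$, so $\gamma(\mathcal B)\ge1/2$ by (F1). Let $\mathcal E$ be the event that $\mathcal L$ varies by at most a factor of $2$ over $\mathcal B$. This event is determined by $\mathcal F$. For small enough $\rho$, Lemma 4 and (G1) show that $\mathcal G$ implies both $\mathcal E$ and $\tilde H\in\mathcal B$. On $\mathcal E$,
$$\Pr[\tilde H\in\mathcal S\cap\mathcal B\mid\mathcal F]\le\frac{\int_{\mathcal S\cap\mathcal B}\mathcal L\,d\gamma}{\int_{\mathcal B}\mathcal L\,d\gamma}\le\frac{2\gamma(\mathcal S)}{\gamma(\mathcal B)}\le0.04.$$
The success probability is thus at most $0.04+\Pr[\mathcal G^c]\le0.05$, a contradiction. So $q>m/100=\Omega(k\Phi)$. ∎

## 3 Matching Algorithms

We now show that Theorem 5 fails for every $p\le4$. Throughout this section $k\ge2$ and $0<\epsilon<1$. We assume $n\ge2k+1$, since otherwise $2k$ products reveal the whole input.

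**Sampling.** For a matrix $E$ with columns $E_i$, the procedure $\mathrm{Sample}(E)$ draws a Gaussian matrix $\Theta$ with three columns and sets $\pi_i=\|\Theta^TE_i\|^2/\|\Theta^TE\|_F^2$. It returns a matrix $R$ with $t$ independent columns, each equal to $e_i/\sqrt{t\pi_i}$ with probability $\pi_i$. If $E=0$, it returns $R=0$. This costs three multiplications by $E^T$.

For $E_i\ne0$, the variable $\xi_i=\|\Theta^TE_i\|^2/\|E_i\|^2$ is $\chi_3^2$, so $\mathbb E[1/\xi_i]=1$. Given $\Theta$, the matrix $ERR^TE^T$ is an average of $t$ independent unbiased estimates of $EE^T$. Its mean squared Frobenius error is at most
$$\frac1t\sum_{i:E_i\neq0}\frac{\|E_i\|^4}{\pi_i}=\frac1t\,\|\Theta^TE\|_F^2\sum_{i:E_i\ne0}\frac{\|E_i\|^2}{\xi_i}.$$
Taking square roots and applying Cauchy–Schwarz over $\Theta$ gives the first bound below, and unbiasedness gives the second:
$$\mathbb E\|ERR^TE^T-EE^T\|_F\le\sqrt{3/t}\,\|E\|_F^2,\qquad \mathbb E\|ER\|_F^2=\|E\|_F^2. \tag{10}$$

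**The Frobenius Norm.** In the following algorithm, $E$, $C$ and $D$ are never formed explicitly.

> **Algorithm 1.** Input: $M\in\mathbb R^{n\times n}$ and integers $t\ge k$.
>
> 1. Draw a Gaussian $\Omega\in\mathbb R^{n\times(2k+1)}$. Let $P$ be an orthonormal basis for the columns of $M^T\Omega$.
> 2. Compute $L=MP$ and $M^TL$. Let $E=M-LP^T$.
> 3. Let $R=\mathrm{Sample}(E)$, $C=ER$ and $S=\mathrm{Sample}(C^T)$.
> 4. Read the sampled submatrix of $M$ to obtain $S^TC$.
> 5. Let $D=[L,C]$. Form $D^TD$ with its block $C^TC$ replaced by $C^TSS^TC$, and let $W$ hold the top $k$ eigenvectors of the result.
> 6. Compute $DW$. Return $k$ orthonormal vectors $Z$ whose span contains its columns.

Steps 1 and 2 use at most $3(2k+1)$ products, step 3 uses six, and step 6 uses $k$. The block $L^TC=(L^TM-L^TLP^T)R$ needs no further queries. The total is at most $7k+9$ products and $t^2$ entries.

For the analysis, put $\Delta_1=CC^T-EE^T$ and $\Delta_2=C^TSS^TC-C^TC$. Since $EP=0$, we have $DD^T=MM^T+\Delta_1$. A symmetric perturbation $\Delta$ changes the trace on any $k$-dimensional subspace by at most $\sqrt k\|\Delta\|_F$. Therefore
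$$\|Z^TD\|_F^2\ge\|Z^TDW\|_F^2=\|DW\|_F^2\ge\|D_k\|_F^2-2\sqrt k\|\Delta_2\|_F.$$
Passing from $D$ to $M$ on both sides gives
$$0\le\|M-ZZ^TM\|_F^2-\|M-M_k\|_F^2\le2\sqrt k\,(\|\Delta_1\|_F+\|\Delta_2\|_F). \tag{11}$$

**Theorem 6.** *For $0<\zeta<1$ and a suitable $t=O(k/\zeta^2)$, Algorithm 1 uses at most $7k+9$ products and one submatrix with at most $t$ rows and columns. With probability at least $9/10$,*
$$\|M-ZZ^TM\|_F^2\le(1+\zeta)\|M-M_k\|_F^2.$$

*Proof.* With $2k+1$ Gaussian vectors, $\mathbb E\|E\|_F^2\le2\|M-M_k\|_F^2$ [HMT11, proof of Theorem 10.5]. Apply (10) to $E$ and to $C^T$. The right side of (11) then has expectation at most $8\sqrt{3k/t}\,\|M-M_k\|_F^2$. Markov's inequality finishes the proof. ∎

**Other Schatten Norms.** A sufficiently accurate solution for one exponent is also a solution for smaller exponents. The proof uses the head–tail split of Li and Woodruff [LW20].

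**Lemma 7.** *Let $1\le p\le p_0\le4$, $r=k+\lceil2k/\epsilon\rceil$ and $\zeta=(\epsilon/(2r))^4$. If*
$$\|A-ZZ^TA\|_{p_0}^{p_0}\le(1+\zeta)\|A-A_k\|_{p_0}^{p_0},$$
*then $Z$ satisfies (1).*

*Proof.* Let $\sigma_i$ and $\tau_i$ be the singular values of $A$ and of the residual, padded with zeros. Put $b=\|A-A_k\|_p$. Interlacing gives $\sigma_{i+k}\le\tau_i\le\sigma_i$. So each difference $\tau_i^{p_0}-\sigma_{i+k}^{p_0}$ is at most $\zeta\|A-A_k\|_{p_0}^{p_0}\le\zeta b^{p_0}$.

By subadditivity of $x^{p/p_0}$, we get $\tau_i^p-\sigma_{i+k}^p\le\zeta^{1/4}b^p$. The indices $i\le r$ thus contribute at most $\epsilon b^p/2$. The others contribute at most
$$\sum_{i>r}(\sigma_i^p-\sigma_{i+k}^p)\le k\sigma_{r+1}^p\le\frac{k}{r-k}\,b^p\le\epsilon b^p/2.\qquad∎$$

With $p_0=2$, the lemma extends the algorithm of [SW19] to all $1\le p\le2$. With $p_0=4$, it gives the following.

**Theorem 8.** *For $1\le p\le4$, one can achieve (1) with probability at least $9/10$ using at most $14k+18$ products and $\mathrm{poly}(k/\epsilon)$ rows. If a row can be read in $O(n)$ time, the running time is $O(k\,T(A))+n\cdot\mathrm{poly}(k/\epsilon)$.*

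*Proof.* Run Algorithm 1 on $M=AA^T$, with $\zeta$ as in Lemma 7. A product with $M$ costs two products with $A$ or $A^T$. A $t\times t$ submatrix of $M$ is determined by at most $2t$ rows of $A$. By Theorem 6,
$$\|(I-ZZ^T)A\|_4^4=\|(I-ZZ^T)M(I-ZZ^T)\|_F^2\le\|(I-ZZ^T)M\|_F^2\le(1+\zeta)\|A-A_k\|_4^4.$$
Now apply Lemma 7. All other operations involve matrices with at most $n\cdot\mathrm{poly}(k/\epsilon)$ entries and fit within the stated time. ∎

**How Many Rows Are Needed Above $p=4$.** The dependence on $n^{1-4/p}$ in Theorem 5 is correct up to the constant in the exponent. For $p>4$, run the algorithm of Theorem 8 with $\zeta=\epsilon/n^{1-4/p}$. In the notation of Lemma 7, the triangle inequality in $\ell_{p/4}$ and Hölder's inequality give
$$\|A-ZZ^TA\|_p^4\le b^4+\sum_i(\tau_i^4-\sigma_{i+k}^4)\le b^4+\zeta\|A-A_k\|_4^4\le(1+\epsilon)b^4.$$
So $O(kn^{2(1-4/p)}/\epsilon^2)$ rows bring the number of products back down to $O(k)$. Up to factors of $\mathrm{poly}(k\log n/\epsilon)$, the number of rows and columns needed for this lies between $n^{(1-4/p)/3}$ and $n^{2(1-4/p)}$. We leave the exact exponent open.
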